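\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{restateA}{Theorem 1}
\newtheorem*{restateB}{Theorem 2}
\newtheorem*{restateC}{Corollary 1}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Wq}{\mathbf{W_Q}}
\newcommand{\Wk}{\mathbf{W_K}}
\newcommand{\SA}{\operatorname{SA\text{-}attn}}
\newcommand{\e}{\mathbf{e}}

\title{A Zero-Query Proof of the Expressivity of Structure-Aware Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Transformers often rely on a graph neural network to tell the attention mechanism what surrounds each node. The Structure-Aware Transformer of Chen, O'Bray and Borgwardt computes its queries and keys in this way, and its main theoretical guarantee is that attention can separate nodes whose subgraph representations differ. The original proof uses injective encodings of multisets and the universality of the exponential kernel. Here, we give a direct proof of a few lines that uses no outside result. We make the query of one node zero, so that its output is an integer multiple of $1/N$, where $N$ is the size of its graph. We then place the output of the other node strictly between $0$ and $1/N$. The parameters are explicit and the assumptions are weaker than the original ones. The same idea determines exactly when separation is possible.
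\end{abstract}

\section{Introduction}\label{sec:introduction}

Transformers~\citep{vaswani2017} are now a standard tool for learning on graphs, because one attention layer connects every pair of nodes. Attention does not see edges, however, so these must be supplied in some other form. In the Structure-Aware Transformer (SAT) of \citet{chen2022}, a \emph{structure extractor}, usually a graph neural network (GNN), summarizes a subgraph around each node. Queries and keys are computed from these summaries, while values are computed from the node attributes.

Since the summaries only affect the weights of an average, attention might lose distinctions that the extractor has made. Theorem~2 of \citet{chen2022}, the result announced in their abstract, shows that it need not: under mild assumptions, nodes with different summaries receive different outputs for suitable parameters. The apparent difficulty is that the nodes may belong to different graphs, so that their queries, keys and values all differ. The original proof deals with this by aligning the two graphs and then recovering the query in a reproducing kernel Hilbert space.

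\paragraph{Contribution}
We show that the graphs do not have to be aligned. If one of the two queries is zero, the keys of its graph have no effect, and it only remains to bound one softmax denominator in the other graph (see Figure~\ref{fig:toy}). In detail:
\begin{itemize}
\item We prove the expressivity theorem by choosing parameters and evaluating both outputs. The only tool is that an affine function can take prescribed values at two distinct points.
\item The proof allows uncountable attribute spaces, treats graphs of different sizes directly, and does not need a node with a unique subgraph representation.
\item As by-products, we obtain an exact criterion for separation and, for countable attributes, one choice of parameters that serves all pairs of nodes covered by the theorem.
\end{itemize}

Sections~\ref{sec:related} and~\ref{sec:background} cover earlier work and notation, and Section~\ref{sec:main} states and explains the results. The whole proof of the main theorem is in Appendix~\ref{app:main}.

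\begin{figure}[t]
\centering
\begin{tabular}{lcc}
\toprule
 & $G$: \ $v\,\bullet\qquad\circ$ & $G'$: \ $v'\,\bullet\!\text{------}\!\circ$\\
\midrule
Node attributes & $(1,-1)$ & $(1,-1)$\\
Subgraph representations & $(1,-1)$ & $(-1,1)$\\
\midrule
Query of the black node & $1$ & $0$\\
Keys & $(0,\log 2)$ & $(\log 2,0)$\\
Values & $(1,0)$ & $(1,0)$\\
Output at the black node & $1/3$ & $1/2$\\
\bottomrule
\end{tabular}
\caption{The construction on two small graphs, for the extractor $\varphi(w,G)=x_w+2\sum_{u\sim w}x_u$, where the sum runs over the neighbors of $w$. The node $v'$ has query zero and takes a plain average. The node $v$ gives the value $1$ a smaller, but still positive, weight.}
\label{fig:toy}
\end{figure}

\section{Related Work}\label{sec:related}

Three lines of work bear on this paper: the original analysis of SAT, expressivity results for other graph Transformers, and injectivity results for softmax attention.

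\paragraph{Structure-aware attention}
The closest work is Appendix~B.2 of \citet{chen2022}, which contains the only earlier proof of the theorem that we know of. It supposes that the outputs agree for all parameters and pads the graphs to equal size. It then matches their attributes using Lemma~5 of \citet{xu2019}, isolates one attention weight by linear independence, and combines two specializations of the parameters to eliminate the keys of one graph. Finally, it appeals to the universality of the exponential kernel~\citep{micchelli2006} to conclude that the queries agree. We keep three ideas from that proof: using the query offset, producing uniform attention from zero scores, and choosing the value function to single out a node with a unique attribute. Our new step is to make attention uniform at \emph{only one} of the two nodes. The padding, the matching, the elimination and the Hilbert space then become unnecessary.

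\paragraph{Expressivity of graph Transformers}
Uniform attention was used by \citet{ying2021} to simulate mean aggregation. \citet{zhu2023} bound the power of several architectures, including SAT, by a variant of the Weisfeiler--Lehman test. \citet{stoll2025} show that softmax attention with a pairwise bias can simulate a distance-based version of this test, using the Lindemann--Weierstrass theorem. These results compare architectures with isomorphism tests, whereas the theorem studied here compares one layer with its own extractor.

\paragraph{Injectivity of attention}
\citet{han2024} prove that the softmax weights determine the query for a fixed key matrix satisfying rank conditions. In our setting there are two key matrices, of arbitrary rank. \citet{kajitsuka2024} separate tokens in different contexts with rank-one matrices and a skip-connection, for sequences without repeated tokens. Our queries and keys are also one-dimensional. \citet{nikolaou2025} separate two prompts by concentrating attention on one position, and pass to almost all parameters by analyticity. We use that standard last step in Corollary~\ref{cor:uniform}.

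\section{Background}\label{sec:background}

A graph $G=(V,E,\X)$ has a finite nonempty node set, and each node $w$ carries an attribute $x_w\in\Xcal\subset\real^d$. A structure extractor is any fixed map $\varphi$ that assigns to each node a \emph{subgraph representation} $h_w=\varphi(w,G)\in\real^p$. For a second graph $G'=(V',E',\X')$, possibly equal to $G$, we write $x'_w$ and $h'_w$.

\paragraph{Structure-aware self-attention}
Given a value function $f:\Xcal\to\real^{d_{out}}$, the output at $v\in V$ is
\begin{equation}\label{eq:attn}
\SA(v)=\frac{\sum_{w\in V}\kappa_{\exp}(h_v,h_w)\,f(x_w)}{\sum_{w\in V}\kappa_{\exp}(h_v,h_w)},
\qquad
\kappa_{\exp}(h,\tilde h)=\exp\left(\frac{\langle \Wq h+b_Q,\Wk\tilde h+b_K\rangle}{\sqrt{d_{out}}}\right).
\end{equation}
The parameters are $\Wq,\Wk\in\real^{d_{out}\times p}$ and $b_Q,b_K\in\real^{d_{out}}$. The same parameters and the same $f$ are used in both graphs.

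\paragraph{Offsets}
Eq.~\eqref{eq:attn} is the model for which \citet{chen2022} prove their theorem: they suppress the offsets in their main text and restore them in the proof. Without $b_Q$ the theorem is false (Appendix~\ref{app:examples}). The offset $b_K$ is only a convenience, since it cancels in the ratio~\citep{cordonnier2020}.

\section{Separating Nodes with a Zero Query}\label{sec:main}

We first state the expressivity theorem and describe the construction behind it, and then give two extensions.

\subsection{Expressivity Analysis}

If two nodes have different subgraph representations, an affine map can send one of them to zero without sending the other to zero. This freedom is enough to separate their outputs:

\begin{theorem}\label{th:main}
Let $v\in V$ and $v'\in V'$ satisfy $h_v\neq h'_{v'}$. Suppose that
\begin{enumerate}
\item[(i)] some node $u_1\in V$ has an attribute shared by no other node of $G$, and
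\item[(ii)] the vectors $h_w$, $w\in V$, are not all equal.
\end{enumerate}
Then $\SA(v)\neq\SA(v')$ for some parameters and some continuous $f:\Xcal\to\real^{d_{out}}$.
\end{theorem}

In the proof (Appendix~\ref{app:main}), $f$ detects the attribute of $u_1$. A zero query at $v'$ makes its output the fraction of nodes of $G'$ with this attribute, which is a multiple of $1/|V'|$. The output at $v$ is the weight that $v$ gives to $u_1$. By letting another node weigh $|V'|$ times as much, we force this weight strictly between $0$ and $1/|V'|$.

Theorem~\ref{th:main} contains Theorem~2 of \citet{chen2022}. That theorem assumes (i), that $\Xcal$ is countable, and that some node $u_2$ has a representation different from those of all other nodes of $G$. The last assumption gives (ii). Here $G$ is understood to have at least two nodes, as in the original proof, which uses $h_{u_2}\neq h_{u_1}$. For a single node the conclusion can fail, and Appendix~\ref{app:examples} settles that case too.

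\subsection{An Exact Criterion}

A zero query also tells us exactly when separation is possible for a prescribed value function, such as the linear one used in practice. Partition the nodes of each graph into \emph{classes} by equality of their subgraph representations. The \emph{mean value} of a set of nodes is the average of $f$ over their attributes, counted with multiplicity.

\begin{theorem}\label{th:exact}
Fix $f$, and let $h_v\neq h'_{v'}$. Then $\SA(v)=\SA(v')$ for all parameters if and only if all classes of $G$ and of $G'$ have the same mean value.
\end{theorem}

We prove this in Appendix~\ref{app:exact}. Attention can only move weight between classes, which has no effect if their mean values agree. The theorem says that this is the only obstruction.

\subsection{One Layer for All Pairs}

In Theorem~\ref{th:main}, as in the original theorem, the parameters may depend on the pair of nodes. Countability, which we have not used so far, removes this dependence (Appendix~\ref{app:uniform}):

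\begin{corollary}\label{cor:uniform}
If $\Xcal$ is countable, then one choice of parameters and one mapping $f:\Xcal\to\real^{d_{out}}$ give $\SA(v)\neq\SA(v')$ for all $G,G',v,v'$ satisfying the hypotheses of Theorem~\ref{th:main}.
\end{corollary}

\section{Discussion}

The expressivity of structure-aware attention comes down to comparing a plain average with a single softmax weight. One head with query and key matrices of rank at most one suffices, even for $d_{out}=1$. The value function in the proof is itself a small ReLU network, so no approximation theorem is needed to implement it.

\paragraph{Limitations}
Like the original theorem, ours asserts that good parameters exist and says nothing about whether training finds them. They can be large when the representations are close. We do not reprove the separate stability bound of \citet[Theorem~1]{chen2022}, which plays no role in expressivity. Appendix~\ref{app:examples} shows that its statement needs a correction when the graphs differ.

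\paragraph{Future work}
It would be useful to know how large a separation can be guaranteed for all pairs in a finite dataset when the norms of the parameters are bounded.

\appendix
\bigskip
\begin{center}{\huge Appendix}\end{center}

Section~\ref{app:theory} restates and proves the results, starting with the main theorem, whose proof uses none of the later material. Section~\ref{app:examples} gives the counterexamples mentioned above.

\section{Theoretical Analysis}\label{app:theory}

\subsection{Expressivity Analysis}\label{app:main}

\begin{restateA}
Let $v\in V$ and $v'\in V'$ satisfy $h_v\neq h'_{v'}$. Suppose that (i) some node $u_1\in V$ has an attribute shared by no other node of $G$, and (ii) the vectors $h_w$, $w\in V$, are not all equal. Then $\SA(v)\neq\SA(v')$ for some parameters and some continuous $f:\Xcal\to\real^{d_{out}}$.
\end{restateA}

\begin{proof}
Let $N=|V'|$. By (ii), some $u\in V$ has $h_u\neq h_{u_1}$. Choose affine functions $q,k:\real^p\to\real$ with
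\[
q(h'_{v'})=0,\qquad q(h_v)=1,\qquad k(h_{u_1})=0,\qquad k(h_u)=\log N.
\]
They exist because, for $a\neq b$, the map $h\mapsto\langle h-a,b-a\rangle/\|b-a\|^2$ sends $a$ to $0$ and $b$ to $1$. Fix a unit vector $\e\in\real^{d_{out}}$ and define the parameters by
\begin{equation}\label{eq:params}
\Wq h+b_Q=q(h)\,\e,\qquad \Wk h+b_K=\sqrt{d_{out}}\,k(h)\,\e,
\end{equation}
so that $\kappa_{\exp}(h,\tilde h)=\exp(q(h)k(\tilde h))$. Let $f(x)=\max\{0,1-\|x-x_{u_1}\|_1/\varepsilon\}\,\e$. Then $f(x_{u_1})=\e$, and for small $\varepsilon>0$, $f$ vanishes at the finitely many other attributes that occur in $G$ or $G'$.

At $v'$, every kernel value equals $1$. Hence, if $j$ nodes of $G'$ have the attribute $x_{u_1}$,
\[
\SA(v')=\frac{j}{N}\,\e.
\]
At $v$, only $u_1$ contributes to the numerator in Eq.~\eqref{eq:attn}, by (i). Hence
\[
\SA(v)=\frac{1}{Z}\,\e,\qquad
Z=\sum_{w\in V}\exp k(h_w)\geq \exp k(h_{u_1})+\exp k(h_u)=1+N.
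\]
Since $0<1/Z<1/N$ and $j$ is an integer, the two outputs differ.
\end{proof}

\subsection{An Exact Criterion}\label{app:exact}

\begin{restateB}
Fix $f$, and let $h_v\neq h'_{v'}$. Then $\SA(v)=\SA(v')$ for all parameters if and only if all classes of $G$ and of $G'$ have the same mean value.
\end{restateB}

\begin{proof}
Attention weights are constant on each class, so every output is a convex combination of the mean values of the classes. If these all coincide, so do the outputs.

Conversely, suppose that the outputs always agree. Let $\mu$ and $\mu'$ be the mean values of $V$ and $V'$. For a class $C$ of $G$, let $h_C$ be its representation and $\mu_C$ its mean value. Choose $a\in\real^p$ outside finitely many hyperplanes, so that the numbers $\lambda_C=\langle a,h_C\rangle$ are distinct. Use Eq.~\eqref{eq:params} with the same $q$ and with $k(h)=t\langle a,h\rangle$. The output at $v'$ is $\mu'$, hence so is the output at $v$. Clearing its denominator gives
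\[
\sum_C |C|\,(\mu_C-\mu')\exp(t\lambda_C)=0\qquad\text{for all }t\in\real.
\]
If some $\mu_C\neq\mu'$, take such a class with the largest $\lambda_C$. Dividing by $\exp(t\lambda_C)$ and letting $t\to\infty$ yields $\mu_C=\mu'$, a contradiction. Thus all classes of $G$ have mean value $\mu'$, and in particular $\mu=\mu'$. Exchanging the roles of the graphs shows that all classes of $G'$ have mean value $\mu$.
\end{proof}

\subsection{One Layer for All Pairs}\label{app:uniform}

Only here do we use an outside result: the zero set of a real-analytic function on $\real^D$ that is not identically zero has Lebesgue measure zero~\citep{mityagin2020}.

\begin{restateC}
If $\Xcal$ is countable, then one choice of parameters and one mapping $f:\Xcal\to\real^{d_{out}}$ give $\SA(v)\neq\SA(v')$ for all $G,G',v,v'$ satisfying the hypotheses of Theorem~\ref{th:main}.
\end{restateC}

\begin{proof}
Draw all entries of the parameters and of the vectors $f(x)$, $x\in\Xcal$, as independent standard Gaussians. For fixed $G,G',v,v'$ satisfying the hypotheses, $\|\SA(v)-\SA(v')\|^2$ is a real-analytic function of finitely many of these entries. By Theorem~\ref{th:main} it is not identically zero, so it is nonzero almost surely. With node sets of the form $\{1,\dots,n\}$, there are countably many choices of $G,G',v,v'$. Almost every draw therefore works for all of them.
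\end{proof}

\section{Examples}\label{app:examples}

All three examples use the extractor of Figure~\ref{fig:toy}.

\paragraph{The query offset is necessary.}
The nodes $v,v'$ in Figure~\ref{fig:toy} satisfy all the assumptions of the original theorem, and $x'_w=x_w$ and $h'_w=-h_w$ at both nodes $w$. If $b_Q=0$, then once $b_K$ has canceled, the weights depend only on the products $\langle\Wq h_v,\Wk h_w\rangle$. Negating all representations preserves these products. The two outputs are therefore equal for all $\Wq$, $\Wk$, $b_K$ and $f$.

\paragraph{Graphs with one node.}
If $V=\{v\}$, then $\SA(v)=f(x_v)$. If $G'$ has an attribute other than $x_v$, zero parameters and the function $f$ of Section~\ref{app:main}, with $u_1=v$, give the outputs $\e$ and $(j/N)\e$ with $j<N$. Otherwise both outputs always equal $f(x_v)$. The second case can occur with $h_v\neq h'_{v'}$: if all attributes equal $1$ and $G'$ is a single edge, then $h_v=1$ and $h'_{v'}=3$.

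\paragraph{The stability bound.}
For graphs of equal size, a bounded extractor and a Lipschitz $f$, Theorem~1 of \citet{chen2022} bounds $\|\SA(v)-\SA(v')\|$ by a linear combination of three terms. These are $\|h_v-h'_{v'}\|$, an optimal matching distance between the multisets of representations, and one between the multisets of attributes. In Figure~\ref{fig:toy}, clip the extractor to $[-1,1]$ and move $v'$ to the white node of $G'$. All three terms are then zero. Yet for $d_{out}=1$, $f(x)=x$, $\Wq=\Wk=1$ and zero offsets, the outputs are $\tanh 1$ and $-\tanh 1$. A bound of this kind must use one common matching for attributes and representations.

\end{document}
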